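\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{When Do the More Risk Averse Take Less Risk?\\ Convex Menus over Finitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the convex decision problems in which a more risk-averse decision-maker takes less risk, whatever her belief. There are finitely many states, the menu of state-contingent payoffs is compact and convex, beliefs have full support, and utility is smooth and strictly concave. Three properties are equivalent: greater risk aversion always lowers the expected payoff; it always lowers the payoff in the increasing convex order; and payoffs in the worst and best states are substitutes in the menu, even when any set of payoffs is held fixed. These properties survive every background risk if and only if the menu satisfies gross substitutes. For an investor with riskless wealth in a frictionless, arbitrage-free market, they hold exactly when the market splits, across disjoint events, into complete markets and markets with one risky asset. We also give applications to security design, insurance, and forecasting.
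\end{abstract}

\noindent\textbf{\textit{Keywords:}} Risk Aversion; Comparative Statics; Gross Substitutes; Incomplete Markets\\
\textbf{\textit{JEL Classifications:}} D81; G11

\section{Introduction}

People who dislike risk more are expected to bear less of it, and to accept a lower average payoff in return. This prediction underlies the idea of a tradeoff between risk and return, and it is what allows an analyst to read risk attitudes off choices. It is a theorem in two classical settings: investment in one risky asset \citep{arrow,pratt}, and investment in a complete market \citep{dw}. In other settings it can be false.

\citet{pw} identify the reason for it when there are two actions. They call one action \emph{safer} than another if a preference for the first survives every increase in risk aversion, at every belief, and they reduce this property to inequalities between payoffs. When safety totally orders a menu, it tells us which way choice moves. But a decision-maker (DM) who builds a portfolio, writes a contract, or reports a forecast chooses along many dimensions, and many of her actions are incomparable. Which menus lead a more risk-averse DM to \emph{choose} less risk?

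We answer this question for every compact convex menu over finitely many states, for expected-utility DMs with smooth, strictly concave utilities. Call a menu \emph{risk-ordered} if, at every full-support belief, an increase in risk aversion weakly lowers the expected payoff of the chosen action. Theorem \ref{thm:main} shows that this requirement on means already implies a ranking of the whole payoff distributions, and it gives an equivalent condition on the menu alone. The condition is that \emph{tails are substitutes}: when money in the best states becomes more valuable, a value maximizer gives up value in the worst states, and she still does so when her payoffs in any set of states are frozen.

The condition takes simple forms. For a polytope, it concerns only the trades that involve a minimal set of states, and it holds whenever those trades are ranked by safety (Proposition \ref{prop:poly} and Corollary \ref{cor:safe}). If the DM may also have an arbitrary state-dependent endowment, any state can be her worst or her best. We then obtain Theorem \ref{thm:gs}: \textit{a menu is risk-ordered under every background risk if and only if it satisfies gross substitutes.}

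\medskip

\noindent\textbf{Applications:} First, we classify the frictionless, arbitrage-free asset markets that are risk-ordered for an investor with riskless wealth. They are the two classical cases and their sums across disjoint events, and there are no others (Theorem \ref{thm:market}). In particular, the tradeoff between risk and return fails, at some belief, in a generic incomplete market with two or more risky assets. Second, the choice of a monotone security or insurance contract, subject to one counterparty's participation, is risk-ordered even if the parties disagree about probabilities. Third, a more risk-averse forecaster who is paid by the quadratic score, and has no other stake in the outcome, reports a distribution weakly farther from her belief. With three or more states, an outside stake can reverse this.

\subsection{Related Work}

We take from \citet{pw} the demand that a comparison hold for all beliefs and all increases in risk aversion. They, like \citet{jewitt} for fixed lotteries, compare two alternatives. \citet{qs} study when single crossing holds at all beliefs, and \citet{whitmeyer} studies changes in the payoffs of a totally ordered menu. Our menus come with no order.

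The closest work is on portfolios. \citet{hart} shows that general comparative statics for portfolio weights are unavailable. \citet{dw} propose comparing payoff distributions instead, and Property \ref{p2} in Theorem \ref{thm:main} is their conclusion. They establish it in complete markets and in certain markets with two assets or two-fund separation, and they give counterexamples in incomplete markets. \citet{bmt} extend the positive result to continuous time and show that a small perturbation of a multiperiod model can destroy it. \citet{krw} and \citet{ross} show that background risk can upset Arrow--Pratt comparisons, and they restore them by restricting preferences. We instead give necessary and sufficient conditions on the feasible set, which need not be a market.

Gross substitutes is equivalent to submodularity of the value function \citep{am,gsv}. \citet{fmtk} relate submodular support functions to polyhedra whose edges change at most two coordinates. \citet{su} characterizes the sets on which a whole class of convex objectives shares one optimizer, whereas we ask how the optimizer moves.

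Several tools are borrowed. We parametrize actions and prices as in \citet{minty}. Substitution with some quantities frozen comes from the theory of rationing \citep{th}, and trades with minimal support are the elementary vectors of \citet{rockafellar}. Lemma \ref{lem:cone} is a relative of the classical fact that a weighted least-squares solution is an average of solutions of square subsystems \citep[see][]{bt}.

\section{Model}

The set of states is \(\Theta=\{1,\dots,n\}\). An action is a vector \(a\in\R^n\) of monetary payoffs, and a \emph{menu} is a nonempty, compact, convex set \(A\subseteq\R^n\). A \emph{belief} is a full-support distribution \(\mu\) on \(\Theta\). A \emph{utility} is a twice continuously differentiable \(u\colon\R\to\R\) with \(u'>0\). It is \emph{risk averse} if \(u''<0\). Utility \(\hat u\) is \emph{more risk averse} than \(u\) if \(\hat u'/u'\) is nonincreasing; equivalently, \(\hat u=\phi\circ u\) with \(\phi\) concave and strictly increasing.

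A DM with belief \(\mu\) and risk-averse utility \(u\) has a unique optimal action, \(a(\mu,u)\). We call \((\mu,u,\hat u)\) a \emph{comparison} if \(u\) is risk averse and \(\hat u\) is more risk averse than \(u\). Preferences and comparative statements are weak unless we say otherwise.

\begin{definition}
Menu \(A\) is \emph{risk-ordered} if \(\E_\mu\, a(\mu,\hat u)\le\E_\mu\, a(\mu,u)\) for every comparison \((\mu,u,\hat u)\).
\end{definition}

We write \(\one\) for the vector of ones, \(\one_\theta\) for a unit vector, and \(p\gg0\) if every entry of \(p\) is positive. For \(f\colon\R\to\R\), the vector \(pf(a)\) has entries \(p_\theta f(a_\theta)\). For \(E\subseteq\Theta\), the vector \(p^E\) equals \(p\) on \(E\) and zero elsewhere. A \emph{lower tail} of \(a\) is a set \(\{\theta\colon a_\theta\le t\}\), and an \emph{upper tail} is the complement of one.

\subsection{Safety}

The following is part of Theorem 3.1 in \citet{pw}.

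\begin{theorem}[Pease and Whitmeyer]\label{thm:pw}
Suppose neither of \(a\) and \(b\) weakly dominates the other. Then \(a\) is safer than \(b\) if and only if \(b_{\theta'}\ge a_\theta\) and \(a_{\theta'}\ge b_\theta\) whenever \(a_\theta>b_\theta\) and \(a_{\theta'}<b_{\theta'}\).
\end{theorem}

It would be too much to ask that the more risk-averse DM always choose a safer action. Take two unrelated insurance decisions,
\[A=\{(x,\,2-x,\,10+y,\,12-y)\colon x,y\in[0,1]\},\]
with \(\mu=(1,2,1,2)/6\) and \(u(t)=-\exp(-\alpha t)\), \(\alpha\ge1\). The optimum is \(x=y=1-\log 2/(2\alpha)\), so a higher \(\alpha\) brings more of both kinds of insurance. Yet it raises a payoff above \(10\) and lowers one below \(2\), so the new action is not safer.

\subsection{Substitution}\label{ss:sub}

A pair \((a,p)\) is \emph{supported} if \(p\gg0\) and \(a\) maximizes \(p\cdot b\) over \(b\in A\). We then call \(a\) supported as well, and think of \(p\) as state prices. By concavity, \(a=a(\mu,u)\) if and only if \((a,\mu u'(a))\) is supported. The \emph{support function} of the menu is \(h(p)=\max_{b\in A}p\cdot b\).

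When \(h\) is smooth, its Hessian is the usual substitution matrix. Menus often have flat pieces and corners, so we work with the map \(\Pi\) that sends \(z\in\R^n\) to the nearest point of \(A\). For \(p\gg0\), the pair \((a,p)\) is supported if and only if \(\Pi(a+p)=a\). Thus \((a,p)\mapsto a+p\) identifies the supported pairs with the open set \(Z=\{z\colon z-\Pi(z)\gg0\}\). ``Almost every pair'' refers to Lebesgue measure on \(Z\).

The map \(\Pi\) is \(1\)-Lipschitz and is the gradient of the convex function \(z\mapsto\max_{b\in A}(z\cdot b-|b|^2/2)\). If it is differentiable at \(a+p\), its derivative \(Q\) is therefore symmetric with eigenvalues in \([0,1]\). Define
\[L=\operatorname{range}Q,\qquad C(d,d')=d\cdot (Q|_L)^{-1}d'-d\cdot d'\quad\text{for }d,d'\in L.\]
The subspace \(L\) is the set of marginal trades, and the positive semidefinite form \(C\) is the curvature of the menu along them. As \(\Pi(a+\lambda p)=a\) for all \(\lambda\geq0\), we have \(Qp=0\), so \(p\perp L\).

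A supported pair is \emph{regular} if \(\Pi\) is differentiable at \(a+p\) and \(a_\theta=a_{\theta'}\) implies \(d_\theta=d_{\theta'}\) for all \(d\in L\). Almost every pair is regular, because a Lipschitz function, here \(\Pi\) or \(\Pi_\theta-\Pi_{\theta'}\), is differentiable almost everywhere and has zero derivative almost everywhere on its zero set \citep[\S3.1]{eg}.

For a subspace \(V\) and a symmetric form \(H\) on it, let the columns of \(B\) be an orthonormal basis of \(V\), let \(H_B\) be the matrix of \(H\) in that basis, and put
\[\Sigma(V,H)=B\,\adj(H_B)\,B^\top.\]
This does not depend on the basis. The adjugate of a \(1\times1\) matrix is \(1\), and \(\Sigma(\{0\},H)=0\). For \(J\subseteq\Theta\), the \emph{substitution matrix with \(J\) frozen} is
\[S^J=\Sigma(L_J,C),\qquad\text{where}\quad L_J=\{d\in L\colon d_\theta=0\text{ for all }\theta\in J\}.\]
If \(C\) is positive definite on \(L_J\), then, up to a positive factor, \(S^Jr\) maximizes \(r\cdot d-C(d,d)/2\) over \(L_J\). It is the response to a price change \(r\) when payoffs in \(J\) cannot move. If \(C\) is flat along exactly one direction \(c\in L_J\), then \(S^J\) is a positive multiple of \(cc^\top\). With more flat directions, \(S^J=0\).

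If \(h\) is twice continuously differentiable near \(p\), with Hessian \(H\), differentiating \(\Pi(p+\nabla h(p))=\nabla h(p)\) gives \(Q=H(I+H)^{-1}\). In that case \(L\) is the range of \(H\), \(C\) is the inverse of \(H\) on \(L\), and \(S^\varnothing\) is a positive multiple of \(H\).

\begin{definition}
\emph{Tails are substitutes} in \(A\) if, at every regular pair \((a,p)\),
\begin{equation}\label{eq:tail}
p^E\cdot S^Jp^F\le0
\end{equation}
for every \(J\subseteq\Theta\), every lower tail \(E\) of \(a\), and every upper tail \(F\) of \(a\) disjoint from \(E\).
\end{definition}

In words, a proportional rise in the prices of the best states does not raise the value, at the original prices, of the payoffs in the worst states. The definition mentions neither beliefs nor utilities.

\section{Main Result}

Given a comparison, write \(a=a(\mu,u)\) and \(\hat a=a(\mu,\hat u)\).

\begin{theorem}\label{thm:main}
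For a nonempty, compact, convex \(A\subseteq\R^n\), the following are equivalent:
\begin{enumerate}
\item\label{p1} \(A\) is risk-ordered.
\item\label{p2} In every comparison, \(\E_\mu\chi(\hat a_\theta)\le\E_\mu\chi(a_\theta)\) for all nondecreasing convex \(\chi\).
\item\label{p3} In every comparison, at belief \(\mu\), every utility more risk averse than \(\hat u\) prefers \(\hat a\) to \(a\), and every utility less risk averse than \(u\) prefers \(a\) to \(\hat a\).
\item\label{p4} Tails are substitutes in \(A\).
\end{enumerate}
In Property \ref{p4}, it suffices that \eqref{eq:tail} hold at almost every pair.
\end{theorem}

\begin{proof}
Every convex utility is less risk averse than \(u\), and convex utilities approximate any nondecreasing convex function uniformly on compact sets. So \ref{p3} \(\Rightarrow\) \ref{p2}. Taking \(\chi(t)=t\) gives \ref{p2} \(\Rightarrow\) \ref{p1}. Appendix \ref{a:main} proves \ref{p1} \(\Rightarrow\) \ref{p4}, and that \eqref{eq:tail} at almost every pair implies \ref{p3}.
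\end{proof}

Property \ref{p2} says that the less risk-averse DM's payoff is distributed as the other's plus a nonnegative bonus plus fair noise. Property \ref{p3} is the counterpart of safety for chosen actions: each DM's preference for her own action is shared by everyone more extreme than she is. For instance, a principal who is more risk averse than two managers, and who shares their belief, prefers to delegate to the one closer to her.

\subsection{Intuition}

Here is a failure, in the spirit of \citet{ross}. Let \(\mu=(1,5,6)/12\) and
\[A=\{(0,1,2)+xc\colon |x|\le1/4\},\qquad c=(1,-1,1).\]
For the utility \(-y^t\), with \(y\in(0,1)\), the marginal value of \(x\) at \(x=0\) has the sign of \(1-5y+6y^2\). So \(u(t)=-2^{-t}\) chooses \(x=0\), and the more risk-averse \(\hat u(t)=-4^{-t}\) chooses \(x>0\). The second DM has a strictly higher mean, variance, and maximal payoff. She wants money in the worst state, and the menu sells it only bundled with money in the best.

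In general, replace \(u'\) by \(u'\exp(sg)\), with \(g\) nonincreasing and \(s\) small. This tilts the DM's state prices toward her bad states, by \(s\,pg(a)\). Her response is damped by the curvature of the menu and by that of her utility, which is a positive diagonal matrix \(D\). Let \(R_Dr\) be the maximizer of
\begin{equation}\label{eq:R}
r\cdot d-\tfrac12C(d,d)-\tfrac12\,d\cdot Dd\qquad\text{over }d\in L.
\end{equation}
Her action then moves in the direction \(R_D\,pg(a)\).

The matrix \(D\) depends on the utility, so the response must be signed for all \(D\). At the extremes, the DM is locally risk neutral in some states and unwilling to move at all in the others. These extremes give the matrices \(S^J\), and Lemma \ref{lem:cone} shows that every \(R_D\) is a nonnegative combination of them. Means suffice to detect a failure because \(\mu_\theta=p_\theta/u'(a_\theta)\). As \(u\) varies with \((a,p)\) fixed, the mean weights the values \(p_\theta d_\theta\) by an arbitrary positive, strictly increasing function of the payoff.

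\section{Further Results}

\subsection{Polytopes}

Let \(A\) be a polytope. The two-way trades at \(a\in A\) form the subspace
\[T(a)=\{d\colon a\pm\varepsilon d\in A\text{ for some }\varepsilon>0\}.\]
A nonzero vector in a subspace is \emph{elementary} if no nonzero vector in that subspace has a strictly smaller support. An \emph{elementary trade} at \(a\) is an elementary vector of \(T(a)\). Action \(a\) is \emph{generic} if \(a_\theta=a_{\theta'}\) implies \(d_\theta=d_{\theta'}\) for all \(d\in T(a)\).

\begin{proposition}\label{prop:poly}
A polytope is risk-ordered if and only if, for every supported pair \((a,p)\) with \(a\) generic and every elementary trade \(c\) at \(a\), the function
\begin{equation}\label{eq:sums}
t\mapsto\sum_{\theta\colon a_\theta\le t}p_\theta c_\theta
\end{equation}
is everywhere nonnegative or everywhere nonpositive.
\end{proposition}

\begin{proof}
See Appendix \ref{a:poly}.
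\end{proof}

Since \(p\cdot c=0\), the condition says that a small elementary trade is a mean-preserving contraction or spread under the probabilities proportional to \(p\).

Call \(c\) \emph{safe} at \(a\) if \(a+\varepsilon c\) is safer than \(a\) for all small \(\varepsilon>0\). By Theorem \ref{thm:pw}, this means that \(a_\theta<a_{\theta'}\) whenever \(c_\theta>0>c_{\theta'}\).

\begin{corollary}\label{cor:safe}
A polytope is risk-ordered if, for every elementary trade \(c\) at a generic supported action, \(c\) or \(-c\) is safe. For a line segment, the converse holds.
\end{corollary}

\begin{proof}
Let \(c\) be safe. A lower tail either contains no state with \(c_\theta<0\) or contains all states with \(c_\theta>0\). As \(p\cdot c=0\), \eqref{eq:sums} is nonnegative in both cases.

At an inner point of a segment with direction \(c\), every \(p\gg0\) orthogonal to \(c\) is a supporting price. If the point is generic and neither \(c\) nor \(-c\) is safe, then \(c\) alternates in sign over some three states with strictly increasing payoffs. Choose \(p\) so that \(p_\theta|c_\theta|\) is close to \(1,2,1\) in these states and close to zero elsewhere. Then \eqref{eq:sums} takes both signs.
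\end{proof}

\subsection{Background Risk}

A \emph{background risk} is an endowment \(e\in\R^n\), which turns the menu into \(A+e\). It may be arbitrarily correlated with the actions. Menu \(A\) satisfies \emph{gross substitutes} if \(h\) is submodular on positive prices:
\[h(p\vee q)+h(p\wedge q)\le h(p)+h(q)\qquad\text{for all }p,q\gg0,\]
where \(\vee\) and \(\wedge\) are the coordinatewise maximum and minimum. When value-maximizing actions are unique, this says that raising one state's price never raises the payoff chosen in another state.

\begin{theorem}\label{thm:gs}
For a nonempty, compact, convex \(A\subseteq\R^n\), the following are equivalent:
\begin{enumerate}
\item\label{g1} \(A+e\) is risk-ordered for every \(e\in\R^n\).
\item\label{g2} \(A\) satisfies gross substitutes.
\end{enumerate}
If \(A\) is a polytope, they hold if and only if payoffs vary in exactly two states along each edge of supported actions.
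\end{theorem}

\begin{proof}
See Appendix \ref{a:gs}.
\end{proof}

The link between Property \ref{g2} and edges is essentially that of \citet{fmtk}; the new content is Property \ref{g1}. By the edge test, a complete market in Arrow securities with position limits qualifies. Support functions add, so a DM who may combine one action from each of several gross-substitutes menus also faces a risk-ordered problem, whatever her endowment.

\section{Applications}

\subsection{Portfolio Choice}

An investor has riskless wealth \(w>0\), and the riskless rate is zero. The payoffs of zero-cost portfolios form a subspace \(M\ne\{0\}\) of \(\R^n\). They may come from one round of trade or from dynamic trade on a finite event tree. There is no arbitrage: the set \(P=\{p\gg0\colon p\perp M\}\) is nonempty. The investor must remain solvent, so her menu is the polytope
\[A=(w\one+M)\cap\R^n_+.\]
We delete states in which every payoff in \(M\) is zero, and merge states that no payoff in \(M\) distinguishes. This does not affect whether \(A\) is risk-ordered, and we call the resulting market \emph{reduced}.

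\begin{theorem}\label{thm:market}
A reduced, arbitrage-free market is risk-ordered if and only if there is a partition \(K_1,\dots,K_m\) of \(\Theta\) such that \(M=M_1\oplus\dots\oplus M_m\), the payoffs in \(M_i\) vanish outside \(K_i\), and for each \(i\) either
\begin{enumerate}
\item \(\dim M_i=1\) (given \(K_i\), there is one risky asset); or
\item \(\dim M_i=|K_i|-1\) (given \(K_i\), the market is complete).
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{a:market}.
\end{proof}

In any other market, there are two investors with a common belief such that the more risk-averse one earns a strictly higher expected return. The solvency constraint is not the cause, as the proof of necessity uses only actions at which it is slack. A positive result for any other market must therefore restrict beliefs or utilities.

\begin{corollary}
Take an arbitrage-free market with \(k\ge2\) risky assets and \(n\ge k+2\) states, and let \(r_\theta\in\R^k\) list the excess returns in state \(\theta\). If every \(k\) of the vectors \(r_1,\dots,r_n\) are linearly independent, the market is not risk-ordered.
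\end{corollary}

\begin{proof}
The market is reduced. A nonzero payoff vanishes in at most \(k-1\) states, so it is nonzero in at least three. In a decomposition as in Theorem \ref{thm:market}, a complete piece would contain a two-state payoff. So there would be \(k\) one-dimensional pieces, each with at least three states. A payoff in one of them would vanish in at least \(3(k-1)\) states, a contradiction.
\end{proof}

\subsection{Securities and Insurance}

A firm has cash flow \(y_1<\dots<y_n\). An investor pays a fixed sum and proposes a security. As in \citet{pw}, the security respects limited liability, and both parties' shares are nondecreasing in the cash flow. The firm has its own belief and a concave utility, and must receive its reservation value. The investor's menu then has the form
\begin{equation}\label{eq:contract}
A=\Big\{a\colon\ \underline a_\theta\le a_\theta\le\overline a_\theta,\quad 0\le a_{\theta+1}-a_\theta\le\delta_\theta\ \ (\theta<n),\quad \textstyle\sum_\theta\gamma_\theta(a_\theta)\le0\Big\},
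\end{equation}
with each \(\gamma_\theta\colon\R\to\R\) convex. The same form describes a consumer who pays a fixed premium and proposes an indemnity schedule, when both the indemnity and the retained loss must rise with the loss.

\begin{proposition}\label{prop:contract}
Every nonempty menu of the form \eqref{eq:contract} is risk-ordered.
\end{proposition}

\begin{proof}
See Appendix \ref{a:contract}.
\end{proof}

\citet{pw} show that two such securities are ranked by safety exactly when they cross once. Proposition \ref{prop:contract} ranks the \emph{optimal} securities without any assumption on crossings or on how the parties' beliefs differ. These menus can violate gross substitutes, since an edge may move a whole interval of states at once.

\subsection{Forecasting}

A forecaster reports a distribution \(r\) on \(\Theta\) and receives the quadratic score \(2r_\theta-|r|^2\). Her expected score is \(|\mu|^2-|r-\mu|^2\). Risk aversion is known to compress reports relative to the truth \citep{ppm}. We compare two risk-averse forecasters.

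\begin{proposition}\label{prop:brier}
Let \(r\) and \(\hat r\) be the optimal reports in a comparison \((\mu,u,\hat u)\). Without background risk, \(|\hat r-\mu|\ge|r-\mu|\). If \(n\ge3\), there are a background risk and a comparison for which \(|\hat r-\mu|<|r-\mu|\).
\end{proposition}

\begin{proof}
See Appendix \ref{a:brier}.
\end{proof}

The spherical score \(r_\theta/|r|\) has \(h(p)=|p|\), which is submodular on positive prices. By Theorem \ref{thm:gs}, greater risk aversion lowers the expected spherical score whatever the forecaster's outside stake.

\section{Discussion}

Greater risk aversion makes a DM value money in her bad states more, relative to money in her good states. Whether she ends up with less risk depends on whether the menu makes her trade one against the other. One risky asset and complete markets are two cases of the same condition: in each, every elementary trade at a generic supported action is ranked by safety.

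Two restrictions matter. Convexity makes choice move continuously with risk aversion, so our characterization does not cover finite menus, where choice jumps. Also, necessity uses the freedom to choose the belief and both utilities. A menu that fails our test may behave well at a particular belief, or within a parametric family of utilities.

\begin{thebibliography}{99}

\bibitem[Arrow(1965)]{arrow} Arrow, K.~J. (1965). \emph{Aspects of the Theory of Risk-Bearing}. Helsinki: Yrj\"o Jahnssonin S\"a\"ati\"o.

\bibitem[Ausubel and Milgrom(2002)]{am} Ausubel, L.~M. and P.~R. Milgrom (2002). Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics} 1(1).

\bibitem[Beiglb\"ock et~al.(2012)]{bmt} Beiglb\"ock, M., J. Muhle-Karbe, and J. Temme (2012). Utility maximization, risk aversion, and stochastic dominance. \emph{Mathematics and Financial Economics} 6, 1--13.

\bibitem[Ben-Tal and Teboulle(1990)]{bt} Ben-Tal, A. and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications} 139, 165--170.

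\bibitem[Dybvig and Wang(2012)]{dw} Dybvig, P.~H. and Y. Wang (2012). Increases in risk aversion and the distribution of portfolio payoffs. \emph{Journal of Economic Theory} 147, 1222--1246.

\bibitem[Evans and Gariepy(1992)]{eg} Evans, L.~C. and R.~F. Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Fujishige et~al.(2004)]{fmtk} Fujishige, S., K. Makino, T. Takabatake, and K. Kashiwabara (2004). Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. \emph{Discrete Mathematics} 280, 13--27.

\bibitem[Galichon et~al.(2022)]{gsv} Galichon, A., L. Samuelson, and L. Vernet (2022). Monotone comparative statics for equilibrium problems. arXiv:2207.06731.

\bibitem[Hart(1975)]{hart} Hart, O.~D. (1975). Some negative results on the existence of comparative statics results in portfolio theory. \emph{Review of Economic Studies} 42, 615--621.

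\bibitem[Jewitt(1987)]{jewitt} Jewitt, I. (1987). Risk aversion and the choice between risky prospects: the preservation of comparative statics results. \emph{Review of Economic Studies} 54, 73--85.

\bibitem[Kihlstrom et~al.(1981)]{krw} Kihlstrom, R.~E., D. Romer, and S. Williams (1981). Risk aversion with random initial wealth. \emph{Econometrica} 49, 911--920.

\bibitem[Minty(1962)]{minty} Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29, 341--346.

\bibitem[Pease and Whitmeyer(2023)]{pw} Pease, M. and M. Whitmeyer (2023). Playing it safe: actions attractive to the risk averse. arXiv:2310.17517.

\bibitem[Peysakhovich and Plagborg-M{\o}ller(2012)]{ppm} Peysakhovich, A. and M. Plagborg-M{\o}ller (2012). A note on proper scoring rules and risk aversion. \emph{Economics Letters} 117, 357--361.

\bibitem[Pratt(1964)]{pratt} Pratt, J.~W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.

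\bibitem[Quah and Strulovici(2012)]{qs} Quah, J.~K.-H. and B. Strulovici (2012). Aggregating the single crossing property. \emph{Econometrica} 80, 2333--2348.

\bibitem[Rockafellar(1969)]{rockafellar} Rockafellar, R.~T. (1969). The elementary vectors of a subspace of \(R^N\). In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.

\bibitem[Ross(1981)]{ross} Ross, S.~A. (1981). Some stronger measures of risk aversion in the small and the large with applications. \emph{Econometrica} 49, 621--638.

\bibitem[Schoot~Uiterkamp(2025)]{su} Schoot Uiterkamp, M.~H.~H. (2025). A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. \emph{Mathematics of Operations Research} 50, 252--276.

\bibitem[Tobin and Houthakker(1950)]{th} Tobin, J. and H.~S. Houthakker (1950). The effects of rationing on demand elasticities. \emph{Review of Economic Studies} 18, 140--153.

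\bibitem[Topkis(1978)]{topkis} Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.

\bibitem[Whitmeyer(2025)]{whitmeyer} Whitmeyer, M. (2025). Comparative statics for the subjective. arXiv:2501.12926.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Theorem \ref{thm:main} Proof}\label{a:main}

In the first three lemmas, \((a,p)\) is a supported pair such that \(\Pi\) is differentiable at \(a+p\), and \(D\) ranges over diagonal matrices with positive diagonal entries \(D_\theta\). By \eqref{eq:R}, \(R_Dr\) is the unique \(d\in L\) with
\begin{equation}\label{eq:foc}
C(d',d)+d'\cdot Dd=d'\cdot r\qquad\text{for all }d'\in L.
\end{equation}
The matrix \(R_D\) is symmetric, \(R_Dp=0\), and \(R_I=Q\).

\begin{lemma}\label{lem:response}
Let \((a^s,p^s)\) be supported pairs such that, as \(s\downarrow0\), \(a^s-a=O(s)\) and \(p^s-p=sr-D(a^s-a)+o(s)\). Then \(a^s-a=sR_Dr+o(s)\).
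\end{lemma}

\begin{proof}
The vectors \((a^s+p^s-a-p)/s\) are bounded. Along any sequence \(s\downarrow0\) on which they converge, say to \(\xi\), the vectors \((a^s-a)/s\) converge to \(d=Q\xi\in L\), and \(\xi-d=r-Dd\). For \(d'\in L\), symmetry of \(Q\) gives \(d'\cdot\xi=d'\cdot(Q|_L)^{-1}d\). Hence
\[C(d',d)=d'\cdot(\xi-d)=d'\cdot(r-Dd),\]
so \(d=R_Dr\). The limit is the same along every such sequence.
\end{proof}

\begin{lemma}\label{lem:cone}
Every \(R_D\) is a nonnegative combination of the matrices \(S^J\). Every \(S^J\) is a limit of nonnegative multiples of matrices \(R_D\).
\end{lemma}

\begin{proof}
Assume \(L\ne\{0\}\), as otherwise all the matrices vanish. We identify a symmetric matrix with the form it induces, and write \(\pi_V\) for orthogonal projection onto \(V\). For any subspace \(V\), symmetric form \(H\), and number \(\delta\),
\begin{equation}\label{eq:update}
\Sigma(V,H+\delta\one_\theta\one_\theta^\top)=\Sigma(V,H)+\delta\,|\pi_V\one_\theta|^2\,\Sigma(V\cap\one_\theta^\perp,H).
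\end{equation}
This is immediate if \(\pi_V\one_\theta=0\). Otherwise, take an orthonormal basis of \(V\) whose last vector is proportional to \(\pi_V\one_\theta\); the others span \(V\cap\one_\theta^\perp\). The update adds \(\delta|\pi_V\one_\theta|^2\) to the last diagonal entry. Cofactors in the last row or column are unchanged. Each other cofactor increases by that number times the corresponding cofactor of the leading block. This proves \eqref{eq:update}.

Applying \eqref{eq:update} for \(\theta=1,\dots,n\) in turn gives
\begin{equation}\label{eq:expand}
\Sigma(L,C+D)=\sum_{J\subseteq\Theta}\kappa_J\Big(\prod_{\theta\in J}D_\theta\Big)S^J,\qquad
\kappa_J=\prod_{\theta\in J}\big|\pi_{L_{J\cap\{1,\dots,\theta-1\}}}\one_\theta\big|^2.
\end{equation}
As \(C+D\) is positive definite on \(L\), the left side is a positive multiple of \(R_D\). This is the first claim.

For the second, remove from \(J\) each state whose factor in \(\kappa_J\) is zero. Freezing such a state imposes no new restriction, so the remaining set \(J'\) has \(S^{J'}=S^J\) and \(\kappa_{J'}>0\). Let \(D_\theta=\lambda\) on \(J'\) and \(D_\theta=1/\lambda\) elsewhere. Divided by \(\kappa_{J'}\lambda^{|J'|}\), the sum in \eqref{eq:expand} tends to \(S^{J'}\) as \(\lambda\to\infty\).
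\end{proof}

\begin{lemma}\label{lem:fg}
The inequalities \eqref{eq:tail} hold at \((a,p)\) if and only if
\[pf(a)\cdot R_D\,pg(a)\ge0\qquad\text{for all \(D\) and all nonincreasing \(f,g\).}\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cone}, \eqref{eq:tail} is equivalent to \(p^E\cdot R_Dp^F\le0\) for all \(D\) and all disjoint lower and upper tails \(E\) and \(F\). As \(R_Dp=0\), this says that \(p^E\cdot R_Dp^{E'}\ge0\) for all lower tails \(E\subseteq E'\). Lower tails are nested and \(R_D\) is symmetric, so we may drop the requirement \(E\subseteq E'\). Finally, the vectors \(pf(a)\) with \(f\) nonincreasing are exactly the sums of a multiple of \(p\) and a nonnegative combination of the \(p^E\).
\end{proof}

Next, let \(u\) be risk averse, let \(g\) be continuously differentiable and nonincreasing, and define utilities \(u_s\) by \(u_s'=u'\exp(sg)\) for \(s\in[0,1]\). Each is more risk averse than \(u\). For weights \(m\gg0\), let \(a(m,s)\) maximize \(\sum_\theta m_\theta u_s(b_\theta)\) over \(b\in A\), and let \(p(m,s)=m\,u_s'(a(m,s))\).

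\begin{lemma}\label{lem:path}
The map \((m,s)\mapsto a(m,s)\) is locally Lipschitz. If \(s<1\) and \((a,p)=(a(m,s),p(m,s))\) is regular, its right derivative in \(s\) is \(R_D\,pg(a)\), where \(D_\theta=-m_\theta u_s''(a_\theta)\).
\end{lemma}

\begin{proof}
Let \(G(b;m,s)=m\,u_s'(b)\), which is continuously differentiable. For \((m,s)\) in a compact set, there is \(\eta>0\) with \(m_\theta u_s''\le-\eta\) on a compact interval containing all payoffs in \(A\). Let \(a=a(m,s)\) and \(a'=a(m',s')\). Adding the two first-order conditions gives \(\big(G(a;m,s)-G(a';m',s')\big)\cdot(a-a')\ge0\). Hence
\[\eta|a-a'|^2\le\big(G(a';m,s)-G(a';m',s')\big)\cdot(a-a'),\]
which yields the Lipschitz bound. A first-order expansion of \(G\) now gives
\[p(m,s+\varepsilon)-p=\varepsilon\,pg(a)-D\big(a(m,s+\varepsilon)-a\big)+o(\varepsilon),\]
and Lemma \ref{lem:response} applies.
\end{proof}

\begin{lemma}
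If \(A\) is risk-ordered, tails are substitutes.
\end{lemma}

\begin{proof}
Suppose \eqref{eq:tail} fails at a regular pair \((a,p)\). By Lemma \ref{lem:fg}, \(pf(a)\cdot R_D\,pg(a)<0\) for some \(D\) and nonincreasing \(f,g\). Only their values at the payoffs of \(a\) matter, and the inequality is strict. So we may take \(f\) strictly decreasing and \(g\) smooth.

For each payoff \(t\) of \(a\), let
\[\alpha(t)=\sum_{\theta\colon a_\theta=t}D_\theta\Big/\sum_{\theta\colon a_\theta=t}p_\theta.\]
By regularity, vectors in \(L\) are constant across states with equal payoffs. Replacing \(D_\theta\) by \(p_\theta\alpha(a_\theta)\) therefore leaves \eqref{eq:foc}, and so \(R_D\), unchanged. We make this replacement.

Fix \(\beta>\max_\theta f(a_\theta)\). The values \(-\log(\beta-f(t))\) strictly decrease across the finitely many payoffs \(t\) of \(a\). So there is a smooth \(\ell\colon\R\to\R\) with \(\ell'<0\) such that, at each of these payoffs,
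\[\ell(t)=-\log(\beta-f(t))\qquad\text{and}\qquad\ell'(t)=-\alpha(t).\]
Let \(\mu_\theta=p_\theta(\beta-f(a_\theta))/k\), where \(k>0\) makes \(\mu\) a belief, and let \(u'=k\exp\ell\). Then \(u\) is risk averse, \(\mu u'(a)=p\), and \(-\mu_\theta u''(a_\theta)=D_\theta\). In particular, \(a=a(\mu,u)\). By Lemma \ref{lem:path} and \(R_Dp=0\), the right derivative of \(\E_\mu\,a(\mu,u_s)\) at \(s=0\) is
\[\mu\cdot R_D\,pg(a)=-\frac1k\,pf(a)\cdot R_D\,pg(a)>0.\]
So \(A\) is not risk-ordered.
\end{proof}

\begin{lemma}
If \eqref{eq:tail} holds at almost every pair, then Property \ref{p3} holds.
\end{lemma}

\begin{proof}
Take \(g=\log(\hat u'/u')\), so that \(u_0=u\) and \(u_1=\hat u\) up to constants. Let \(N\subseteq Z\) be a Borel null set outside of which pairs are regular and satisfy \eqref{eq:tail}. The map \(z(m,s)=a(m,s)+p(m,s)\) is continuous. For fixed \(s\), we recover the weights as \(m=\Psi_s(z(m,s))\), where
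\[\Psi_s(z)_\theta=\frac{z_\theta-\Pi_\theta(z)}{u_s'(\Pi_\theta(z))}.\]
As \(\Psi_s\colon\R^n\to\R^n\) is locally Lipschitz, \(\Psi_s(N)\) is null, and so is its subset \(\{m\colon z(m,s)\in N\}\). By Fubini's theorem, for almost every \(m\), we have \(z(m,s)\notin N\) for almost every \(s\).

Fix such an \(m\) and a utility \(v\). The function \(W(s)=\sum_\theta m_\theta v(a_\theta(m,s))\) is Lipschitz. By Lemma \ref{lem:path}, for almost every \(s\),
\[W'(s)=pf(a)\cdot R_D\,pg(a),\qquad f=v'/u_s',\]
with \(a\), \(p\), and \(D\) evaluated at \((m,s)\).

If \(v\) is more risk averse than \(\hat u\), then \(f=(v'/\hat u')\exp((1-s)g)\) is nonincreasing. Lemma \ref{lem:fg} gives \(W'\ge0\) almost everywhere, so \(W(1)\ge W(0)\). If \(v\) is less risk averse than \(u\), then \(f=(v'/u')\exp(-sg)\) is nondecreasing, and the same lemma applied to \(-f\) gives \(W(1)\le W(0)\). By continuity, these inequalities extend to every \(m\gg0\), including \(m=\mu\).
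\end{proof}

\subsection{Proposition \ref{prop:poly} Proof}\label{a:poly}

\begin{proof}
The smallest face containing \(a\) has direction space \(T(a)\), and the normal cone at \(a\) spans \(T(a)^\perp\). Call a supported pair \emph{inner} if \(p\) is in the relative interior of that cone. There are finitely many faces, and the sum of a face and the relative boundary of its normal cone is null. So almost every pair is inner.

At an inner pair, \(\Pi\) agrees near \(a+p\) with the orthogonal projection onto \(a+T(a)\). Hence \(L=T(a)\), \(C=0\), and the pair is regular if and only if \(a\) is generic. Thus \(S^J=0\) unless \(L_J\) is a line, spanned by some \(c\), in which case \(S^J=cc^\top/|c|^2\).

These \(c\) are exactly the elementary trades. A vector that spans \(L_J\) clearly has minimal support. Conversely, let \(c\) be elementary and let \(J\) be the set of its zeros. If \(L_J\) contained a vector independent of \(c\), a combination of the two would be nonzero with smaller support.

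So \eqref{eq:tail} reads \((p^E\cdot c)(p^F\cdot c)\le0\). As \(p\cdot c=0\), it says that \((p^E\cdot c)(p^{E'}\cdot c)\ge0\) for all lower tails \(E,E'\), which is the condition on \eqref{eq:sums}. Theorem \ref{thm:main} now gives sufficiency, and gives necessity at inner pairs. Any supported pair \((a,p)\) is a limit of inner pairs with the same \(a\), and the condition is closed in \(p\).
\end{proof}

\subsection{Theorem \ref{thm:gs} Proof}\label{a:gs}

\begin{proof}
(\ref{g1} \(\Rightarrow\) \ref{g2}) Let \(\Pi\) be differentiable at \(a+p\in Z\), and let \(\theta\neq\theta'\). Choose \(e\) so that \(a+e\) has distinct entries, lowest in \(\theta\) and highest in \(\theta'\). Then \((a+e,p)\) is regular for \(A+e\), with the same derivative \(Q\). Theorem \ref{thm:main}, with \(E=\{\theta\}\) and \(F=\{\theta'\}\), gives \(S^J_{\theta\theta'}\le0\) for all \(J\). As \(Q=R_I\), Lemma \ref{lem:cone} gives \(Q_{\theta\theta'}\le0\).

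The function \(h_\varepsilon(q)=\max_{b\in A}(q\cdot b-\varepsilon|b|^2/2)\) has the Lipschitz gradient \(\Pi(q/\varepsilon)\). Fix a bounded open box whose closure consists of positive vectors. Since \(A\) is bounded, for small \(\varepsilon\) we have \(q/\varepsilon\in Z\) for all \(q\) in the box. The mixed partial derivatives of \(h_\varepsilon\) are then nonpositive almost everywhere on the box. The gradient is Lipschitz, so the mollifications of \(h_\varepsilon\) have nonpositive mixed partials on any smaller box, and \(h_\varepsilon\) is submodular on the box. Letting \(\varepsilon\downarrow0\), so is \(h\).

\medskip

\noindent(\ref{g2} \(\Rightarrow\) \ref{g1}) Translation adds a linear function to \(h\), so it suffices to treat \(e=0\). Fix a regular pair \((a,p)\) and a positive diagonal \(D\). Let
\[\Phi(q)=\max_{b\in A}\big(q\cdot b-\tfrac12\,b\cdot Db\big).\]
The maximizer \(b(q)\) is Lipschitz in \(q\) and equals \(\nabla\Phi(q)\). It maximizes value at the prices \(\rho(q)=q-Db(q)\). At \(q^0=p+Da\), we have \(b(q^0)=a\) and \(\rho(q^0)=p\), so \(\rho(q)\gg0\) on a box around \(q^0\). For every \(\rho\),
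\[\Phi(q)\le h(\rho)+\sum_\theta\frac{(q_\theta-\rho_\theta)^2}{2D_\theta},\]
with equality at \(\rho=\rho(q)\). On the box, \(\Phi\) is therefore the minimum of the right side over \(\rho\gg0\). The right side is submodular in \((q,\rho)\), and minimizing a submodular function over some of its arguments preserves submodularity \citep{topkis}. So \(b_\theta(q)\) is nonincreasing in \(q_{\theta'}\) for \(\theta'\ne\theta\).

Apply Lemma \ref{lem:response} to \((b(q),\rho(q))\) with \(q=q^0+s\one_{\theta'}\). It gives \((R_D)_{\theta\theta'}\le0\). By Lemma \ref{lem:cone}, every \(S^J\) has nonpositive off-diagonal entries. This implies \eqref{eq:tail}, and Theorem \ref{thm:main} applies.

\medskip

\noindent(Polytopes) An elementary trade \(c\) at a supported pair has at least two nonzero entries, as \(p\cdot c=0\). If it has exactly two, \eqref{eq:sums} has one sign under any ordering of the states. If it has more, two share a sign. Choose \(e\) so that the payoffs are distinct and these two states are the lowest and highest. Then \eqref{eq:sums} takes both signs. By Proposition \ref{prop:poly}, Property \ref{g1} thus holds if and only if every elementary trade at a supported action involves exactly two states.

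This implies the edge condition, since an edge's direction is elementary at its inner points. Conversely, \(T(a)\) is spanned by the directions of the edges of the smallest face containing \(a\), and \(p\) supports that whole face. Under the edge condition, each direction is a multiple of some \(\one_\theta/p_\theta-\one_{\theta'}/p_{\theta'}\). Join such states \(\theta\) and \(\theta'\) in a graph. Then \(T(a)\) is the direct sum, over the graph's components \(K\), of the spaces
\begin{equation}\label{eq:complete}
\{d\colon d=0\text{ outside }K,\ p\cdot d=0\},
\end{equation}
so each of its elementary vectors involves two states.
\end{proof}

\subsection{Theorem \ref{thm:market} Proof}\label{a:market}

\begin{proof}
\((\Leftarrow)\) Let \(a\) be generic and supported. The space \(T(a)\) consists of the payoffs in \(M\) that vanish wherever \(a\) does. So an elementary trade \(c\) is elementary in \(M\), and lies in a single \(M_i\). If \(M_i\) is complete, it has the form \eqref{eq:complete}. Then \(c\) involves two states, and \eqref{eq:sums} has one sign. If \(\dim M_i=1\), then \(a=w+\lambda c\) on \(K_i\), and \(\lambda\ne0\) because \(a\) is generic and \(c\) takes both signs. Then \(c\) or \(-c\) is safe, and \eqref{eq:sums} again has one sign. Proposition \ref{prop:poly} applies.

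\medskip

\noindent\((\Rightarrow)\) \emph{Step 1. If \(c\) is elementary in \(M\), with support \(K\), then every \(x\in M\) is an affine function of \(c\) on \(K\).}

For \(x\in M\) and \(p\in P\), define
\[G_{x,p}(t)=\sum_{\theta\colon x_\theta\le t}p_\theta c_\theta,\qquad \Lambda_p(x)=\int_\R G_{x,p}(t)\,dt=-\sum_\theta p_\theta c_\theta x_\theta,\]
where the last equality uses \(p\cdot c=0\). As the market is reduced, the \(x\) with distinct entries are dense in \(M\). For such an \(x\) and small \(\varepsilon>0\), the action \(w\one+\varepsilon x\) is positive and generic, its space of two-way trades is \(M\), and every \(p\in P\) supports it. By Proposition \ref{prop:poly}, \(G_{x,p}\) has one sign. This has two consequences.

First, \(\int|G_{x,p}|=|\Lambda_p(x)|\). Both sides are continuous in \(x\), so this holds on all of \(M\).

Second, for \(x\) with distinct entries, \(\Lambda_p(x)\) is nonzero and has the sign of \(c\) at the state of \(K\) where \(x\) is lowest. That sign does not depend on \(p\). Linear functionals with the same strict sign on a dense set are positive multiples of each other. So the \(\Lambda_p\) have a common kernel \(M_0\subseteq M\). As \(\Lambda_p(c)<0\), we have \(M=M_0\oplus\R c\).

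Now let \(x\in M_0\). For every \(p\in P\), the right-continuous function \(G_{x,p}\) satisfies \(\int|G_{x,p}|=0\), so it is identically zero. Hence, for each \(t\), the vector that equals \(c\) on \(\{\theta\colon x_\theta\le t\}\) and zero elsewhere is orthogonal to \(P\). The set \(P\) is nonempty and open in \(M^\perp\), so this vector lies in \(M\). Since \(c\) is elementary, the vector is \(0\) or \(c\). This holds for all \(t\), so \(x\) is constant on \(K\), which proves Step 1.

As the market is reduced, it follows that \(c\) takes distinct values in distinct states of \(K\).

\medskip

\noindent\emph{Step 2. If also \(|K|\ge3\), then every \(x\in M\) is a multiple of \(c\) on \(K\).}

Suppose not. Let \(\theta_0\) minimize \(c\) on \(K\), so that \(c_{\theta_0}<0\). Subtracting a multiple of \(c\) from a counterexample gives a payoff that vanishes at \(\theta_0\) but not on all of \(K\). Among such payoffs, let \(c'\) have minimal support, \(K'\).

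Then \(c'\) is elementary. Otherwise, some nonzero \(d\in M\) has support strictly inside \(K'\). By the choice of \(c'\), \(d\) vanishes on \(K\). Subtracting a multiple of \(d\) then shrinks the support of \(c'\) without changing it on \(K\), a contradiction.

By Step 1, we may scale \(c'\) so that \(c'=c-c_{\theta_0}\) on \(K\). Then \(c'\) is positive on \(K\setminus\{\theta_0\}\) and takes at least two values there. Step 1, applied to \(c'\), says that \(c\) is an affine function of \(c'\) on \(K'\). Two values determine that function, so \(c=c'+c_{\theta_0}\) on all of \(K'\). On \(K'\setminus K\), we have \(c=0\), and so \(c'=-c_{\theta_0}>0\). Thus \(c'\) is nonnegative and nonzero, contradicting the absence of arbitrage.

\medskip

\noindent\emph{Step 3. The partition.}

The elementary vectors span \(M\): from any nonzero payoff we can subtract a multiple of an elementary vector supported within its support so as to shrink that support.

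Let \(c\) be elementary with support \(K\), where \(|K|\ge3\). By Step 2, an elementary vector whose support meets \(K\) is nonzero on all of \(K\), and so is a multiple of \(c\). Each such \(K\) is therefore a cell with one risky asset.

Fix \(p\in P\). The remaining elementary vectors vanish on these cells and are multiples of vectors \(\one_\theta/p_\theta-\one_{\theta'}/p_{\theta'}\). Join the corresponding states in a graph. On each component, these vectors span the space \eqref{eq:complete}, so the component is a complete cell. The cells cover \(\Theta\) because the market is reduced.
\end{proof}

\subsection{Proposition \ref{prop:contract} Proof}\label{a:contract}

\begin{proof}
Suppose first that each \(\gamma_\theta\) is piecewise linear, so that \(A\) is a polytope. Let \((a,p)\) be supported. A vector \(d\) is in \(T(a)\) if and only if
\begin{enumerate}
\item \(d_\theta=0\) whenever a bound on \(a_\theta\) binds;
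\item \(d_{\theta+1}=d_\theta\) whenever a bound on \(a_{\theta+1}-a_\theta\) binds; and
\item if the last constraint in \eqref{eq:contract} binds, then \(d_\theta=0\) whenever \(\gamma_\theta\) has a kink at \(a_\theta\), and \(\sum\gamma_\theta'(a_\theta)d_\theta=0\) over the other states.
\end{enumerate}
So \(T(a)\) consists of the vectors that are constant on each of several disjoint intervals of states, vanish elsewhere, and satisfy at most one further linear equation. Any two of the intervals carry a nonzero solution, so an elementary trade \(c\) involves at most two. As \(p\cdot c=0\), it is positive on one and negative on another.

Since \(a\) is nondecreasing, its lower tails are initial segments of \(\Theta\). The partial sums of \(p_\theta c_\theta\) move monotonically away from zero over the first interval and monotonically back to zero over the second. By Proposition \ref{prop:poly}, \(A\) is risk-ordered.

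In general, each \(\gamma_\theta\) is the increasing pointwise limit of convex piecewise-linear functions. The corresponding polytopes decrease to \(A\). For a fixed belief and utility, any limit point of their optimal actions lies in \(A\) and is at least as good as every action in \(A\). So the optimal actions converge to the optimum in \(A\), and the inequality between means passes to the limit.
\end{proof}

\subsection{Proposition \ref{prop:brier} Proof}\label{a:brier}

\begin{proof}
Let \(A\) be the convex hull of the score vectors. For \(p\gg0\), the unique value-maximizing action is the score vector of the report \(p/(\one\cdot p)\), and \(h(p)=|p|^2/(\one\cdot p)\). Optimal actions are supported, so the forecaster's problem is equivalent to choice from \(A\), or from \(A+e\) under background risk. Her expected payoff strictly decreases in \(|r-\mu|\). We must therefore show that \(A\) is risk-ordered and that, for \(n\ge3\), some \(A+e\) is not.

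Rescaling \(p\) multiplies each \(S^J\) by a positive number, so let \(\one\cdot p=1\). The Hessian of \(h\) is
\[H=2(I-\one p^\top)(I-p\one^\top),\qquad H_{ij}=2(|p|^2-p_i-p_j)\quad\text{for }i\ne j.\]
If \(n\ge3\) and \(p\) is close to \(\one_3\), then \(H_{12}>0\). Theorem \ref{thm:gs} gives the second claim.

For the first, \S\ref{ss:sub} gives \(L=p^\perp\). Write \(d\in L\) as \(Hq\) with \(\one\cdot q=0\), so that \(d=2q-2(p\cdot q)\one\). Then
\[C(d,d)=q\cdot d=2|q|^2=\tfrac12\big(|d|^2-(\one\cdot d)^2/n\big).\]
Fix \(J\), let \(K=\Theta\setminus J\), and put \(\sigma=\sum_{i\in K}p_i\) and \(\tau=\sum_{i\in K}p_i^2\). The matrix \(S^J\) vanishes outside \(K\times K\), and we may assume \(|K|\ge2\).

If \(J\neq\varnothing\), restrict all vectors to \(K\). The positive definite matrix \(I-\one\one^\top/n\) has inverse \(W=I+\one\one^\top/|J|\). So \(S^J\) is a positive multiple of
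\[W-\frac{Wp\,(Wp)^\top}{p\cdot Wp}.\]
Up to a common positive factor, its off-diagonal entries are
\[\tau-\sigma(p_i+p_j)-|J|\,p_ip_j.\]
By the formula for \(H\), this also holds for \(J=\varnothing\). Each such entry is at most \(\tau-\sigma p_j=\sum_{l\in K}p_l(p_l-p_j)\).

As \(a_i=2p_i-|p|^2\), the tails of \(a\) are those of \(p\). For disjoint lower and upper tails \(E\) and \(F\), a positive multiple of \(p^E\cdot S^Jp^F\) is thus at most
\[\Big(\sum_{i\in E\cap K}p_i\Big)\sum_{j\in F\cap K}\ \sum_{l\in K}p_jp_l(p_l-p_j).\]
The terms with \(l\in F\) cancel, and the others are nonpositive. So tails are substitutes, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
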